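\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aggr}{\mathtt{Aggr}}

\title{No Efficient Empire Stands:\\ The Computational Threshold of Inner Product Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inner product manipulation is known to break particular aggregation rules for Byzantine-tolerant SGD. We show that it breaks every polynomial-time rule, assuming the Dense versus Random conjecture for planted subgraphs. This holds even if the correct gradients are halfspace-symmetric and have no noise along the true gradient, in which case an exponential-time rule recovers the gradient exactly with a fifth of the workers Byzantine. In dimension $d$, with a Byzantine fraction $d^{-\alpha}$ for any $0<\alpha<1$, no efficient rule finds a descent direction polynomially more reliably than copying a random worker. The exponent is tight, since efficient rules succeed up to a fraction of order $(\log d)/d$. Under the same conjecture we obtain $d^{1-o(1)}$ hardness of approximation for the Tukey median, for proper agnostic learning of halfspaces, and for noisy linear equations. These bounds match the exponents of the known algorithms.
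\end{abstract}

\section{INTRODUCTION}

In distributed Stochastic Gradient Descent (SGD), a server combines the gradients sent by $m$ workers, of which $q$ may be Byzantine. Xie, Koyejo and Gupta (2019) argued that a robust aggregate must agree in direction with the true gradient $g$. They showed that coordinate-wise median and Krum can be forced to disagree with it, and they called for defenses that withstand this attack.

If noise hides the direction of $g$, a defense may fail for statistical reasons. We therefore study a case in which this obstacle is absent. Every correct gradient $v$ satisfies $\ip{g}{v}=\|g\|^2$, so the honest workers are unanimous about the inner product, and $g$ is a median of their distribution in every direction. The server only has to output some vector whose inner product with $g$ is positive.

Two kinds of defense can do this. The Tukey median tolerates a constant fraction of Byzantine workers, but the known algorithms for it take exponential time. A Tverberg point can now be found in polynomial time, but its guarantee needs $q/m<1/(d+1)$, which is of little use for a large model. The gap between the two is a factor of order $d$. Can an efficient defense close it?

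We show that, under a standard conjecture, no efficient defense gains even a factor $d^{0.01}$. The proof turns any such defense into a separation oracle for the solution of a linear system with a few false equations, and then uses this oracle to find planted dense subgraphs. Our contributions are as follows. The lower bounds assume Conjecture~\ref{conj}.

\begin{itemize}
\item We locate the Byzantine fraction that polynomial-time rules can tolerate at $d^{-1+o(1)}$. Above it, the best failure probability is essentially $q/m$, that of copying a random worker (Theorems~\ref{thm:defense} and~\ref{thm:main}).
\item We show that omniscient attackers break every deterministic polynomial-time rule with probability $1-e^{-d}$ when there are many workers. We also rule out any polynomial margin in the expected inner product (Corollaries~\ref{cor:det} and~\ref{cor:exp}).
\item We determine the exponent of approximability of the Tukey median, of proper agnostic learning of halfspaces, and of minimizing the number of violated real linear equations (Corollary~\ref{cor:apx}).
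\end{itemize}

\section{RELATED WORK}

Krum (Blanchard et al., 2017), coordinate-wise median (Yin et al., 2018), centered clipping (Karimireddy et al., 2021) and spectral filters (Diakonikolas et al., 2016) have errors that scale with the noise in all directions. Their guarantees control the inner product only when $\|g\|$ is large compared with that noise.

A guarantee for every direction is obtained by staying in the convex hull of the correct vectors. In the worst case this requires $m>(d+1)q$ (Vaidya and Garg, 2013; Mendes and Herlihy, 2013). For symmetric data, the Tukey median tolerates a constant fraction (Donoho and Gasko, 1992). Efficient algorithms were long limited to a fraction of order $1/d^2$ (Clarkson et al., 1996). Recent work improves this (Dutta and Pisula, 2026; arXiv:2612.19446) and reaches the exact Tverberg bound (arXiv:2612.17339). We show that this line of work cannot go polynomially further, even on inputs that have a very deep point.

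For halfspaces and noisy linear equations, the known approximation ratios are linear in the dimension up to a logarithm (Kearns and Li, 1993; Amaldi and Kann, 1998; Berman and Karpinski, 2002). The classical hardness results give factors $d^{o(1)}$ (Arora et al., 1997; Feldman et al., 2009; Daniely, 2016). Hardt and Moitra (2013) and Hopkins and Li (2019) relate robust estimation to small-set expansion. We are not aware of an earlier lower bound with exponent tending to one.

Several of our ingredients are borrowed. Hiding a linear dependency in a small dense subgraph goes back to Applebaum, Barak and Wigderson (2010), and a related encoding appears in Hardt and Moitra (2013). We use Tanner's (1981) graph codes for this purpose. The Dense versus Random conjecture has been used to prove polynomial hardness for covering problems (Chlamt\'a\v{c} et al., 2017). The sampling defense in Section~4 is a form of RANSAC (Fischler and Bolles, 1981).

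\section{PRELIMINARIES}

\subsection{STOCHASTIC GRADIENT DESCENT}

The server minimizes a function $F$ on $\R^d$. At the current point $x$, the workers draw \emph{correct gradients} $v_1,\dots,v_m$ independently from a distribution $P$ with mean $g=\nabla F(x)$. The server receives $\tilde v_1,\dots,\tilde v_m$ and takes a step along $-\aggr(\tilde v_1,\dots,\tilde v_m)$. We say that the rule \emph{fails} if $\ip{g}{\aggr}\le0$. Equality counts as failure, since otherwise the zero rule would always succeed. A rule may be randomized. It is \emph{efficient} if, on rational inputs, it runs in time polynomial in their bit length.

\begin{definition}\label{def:benign}
A distribution $P$ with mean $g\ne0$ is \emph{benign} if, for $v\sim P$,
\begin{enumerate}
\item[(i)] $\ip{g}{v}=\|g\|^2$ almost surely, and
\item[(ii)] $\Pr[\ip{y}{v-g}\ge0]\ge1/2$ for every $y\in\R^d$.
\end{enumerate}
\end{definition}

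Condition (ii) is halfspace symmetry (Zuo and Serfling, 2000). The \emph{depth} of a point $c$ in a list of vectors is the least number of them in a closed halfspace containing $c$. The Vapnik--Chervonenkis inequality for halfspaces gives the following.

\begin{fact}\label{fact:vc}
For each $\epsilon>0$ there is $C$ such that, if $P$ is benign and $m\ge Cd$, then with probability at least $1-e^{-d}$ the depth of $g$ in $v_1,\dots,v_m$ is at least $(1/2-\epsilon)m$.
\end{fact}

\subsection{THREAT MODEL}

\begin{definition}
An \emph{attack} replaces at most $q$ of the correct gradients by arbitrary vectors. An \emph{omniscient} attack may depend on the correct gradients. An \emph{oblivious} attack is independent of them. Neither sees the server's coins, and the attacked workers may change between iterations.
\end{definition}

In the lower bounds, $m=m(d)$ and $q=q(d)$ are computable in time polynomial in $d$, and $d\le m\le d^{O(1)}$.

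\subsection{HARDNESS ASSUMPTION}

Fix $0<\gamma<1/10$ and put $s=\lceil N^\gamma\rceil$. The \emph{null graph} is the Erd\H{o}s--R\'enyi graph $G(N,N^{\gamma-1})$. The \emph{planted graph} is obtained from it by choosing a random set $S$ of $s$ vertices and adding each edge inside $S$ independently with probability $s^{\gamma/2-1}$.

\begin{conjecture}[Dense versus Random]\label{conj}
For every sufficiently small $\gamma>0$, no randomized polynomial-time algorithm distinguishes the null graph from the planted graph with success probability $1-o(1)$.
\end{conjecture}

The usual conjecture asserts hardness whenever the planted subgraph has at most $\sqrt N$ vertices and smaller log-density than its host (Bhaskara et al., 2010; Chlamt\'a\v{c} et al., 2017). We need only the special case above, where the two log-densities are $\gamma/2$ and $\gamma$. It is supported by lower bounds against low-degree polynomial tests (Dhawan et al., 2023).

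\begin{table}[htb]
\centering
\caption{Notations}
\begin{tabular}{|l|l|}
\hline
$m,\ q,\ d$ & Numbers of workers, Byzantine workers and dimensions\\ \hline
$g,\ v_i,\ \tilde v_i$ & True, correct and received gradients\\ \hline
$N,\ S,\ s$ & Number of vertices, planted set and its size\\ \hline
$\theta^*,\ \tau$ & Hidden solution of a linear system, and a guess for it\\ \hline
$k$ & Upper bound on the equations that $\theta^*$ violates\\ \hline
$K$ & Lower bound on the equations that any other vector violates\\ \hline
\end{tabular}
\end{table}

\section{DEFENSE TECHNIQUES}

This section records what defenses can achieve on a benign distribution. The simplest one copies the vector of a uniformly random worker. It fails with probability at most $q/m$.

\subsection{TVERBERG POINT}

\begin{fact}[arXiv:2612.17339]\label{fact:tv}
Given $(r-1)(d+1)+1$ rational vectors in $\R^d$, a randomized algorithm finds a partition into $r$ parts and a rational point in the convex hull of every part. For failure probability $2^{-t}$, its running time is polynomial in $t$ and the input length.
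\end{fact}

If $m>(d+1)q$, take $r=q+1$. Some part has no Byzantine vector, so the output has inner product $\|g\|^2$ with $g$.

\subsection{MINIMUM-NORM SAFE POINT}

The \emph{safe set} is the intersection of the convex hulls of all sublists of $m-q$ received vectors. It contains every point of depth greater than $q$, by the separation theorem. It lies in the convex hull of the unattacked vectors, and hence in the hyperplane
\[
\Pi=\{v:\ip{g}{v}=\|g\|^2\}.
\]
The rule \texttt{MinSafe} outputs the point of least norm in the safe set, or $0$ if the set is empty.

\begin{theorem}\label{thm:defense}
There is a constant $C$ such that the following holds for every benign $P$, all $m\ge Cd$ and $q\le m/5$, and every omniscient attack.
\begin{enumerate}
\item[(a)] \texttt{MinSafe} outputs exactly $g$ with probability at least $1-e^{-d}$. Its inner product with $g$ is always $0$ or $\|g\|^2$.
\item[(b)] A randomized rule outputs exactly $g$ with probability at least $1-2e^{-d}$, in time $\exp(10(d+1)q/m)$ times a polynomial. It is efficient when $q/m=O((\log d)/d)$.
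\end{enumerate}
\end{theorem}

\begin{proof}
By Fact~\ref{fact:vc}, with probability at least $1-e^{-d}$ every closed halfspace containing $g$ contains at least $0.45m$ correct gradients. At least $m/4$ of these are unattacked. We work on this event.

(a) Since $m/4>q$, the point $g$ is safe. It is also the point of least norm in $\Pi$. The last claim holds on every input, because the safe set lies in $\Pi$.

(b) In one trial, draw $8(d+1)$ received vectors uniformly with replacement, and let $c$ be the point of least norm in their affine hull. Keep $c$ if $\ip{c}{\tilde v_i}=\|c\|^2$ for at least $m-q$ indices. Run $\lceil2d(1-q/m)^{-8(d+1)}\rceil$ trials. Output a kept point of largest norm, or $0$ if there is none.

Condition on all draws of a trial being unattacked. As long as their affine hull misses $g$, some closed halfspace contains $g$ and misses the hull. The next draw then enlarges the hull with probability at least $1/4$. The expected number of draws until the hull contains $g$ is thus at most $4(d+1)$. By Markov's inequality, the hull contains $g$ at the end of the trial with probability at least $1/2$. In that case $c=g$, because the hull lies in $\Pi$. So some trial produces and keeps $g$, except with probability $e^{-d}$.

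Let $c\ne0$ be any kept point. The hyperplane $\{v:\ip{c}{v}=\|c\|^2\}$ contains at least $m-2q\ge0.6m$ correct gradients. It must contain $g$, since otherwise a halfspace disjoint from it would contain another $0.45m$. Hence $\|g\|^2=\|c\|^2+\|g-c\|^2$, and $g$ is the unique kept point of largest norm.
\end{proof}

\section{ATTACK TECHNIQUES}

\subsection{INNER PRODUCT MANIPULATION}

The following theorem shows that the efficient defenses above are essentially the best possible.

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj}. Let $0<\alpha<1$, $\beta>\alpha$, and $q\ge md^{-\alpha}$. For every efficient rule and infinitely many $d$, there are a finitely supported benign distribution on $\Q^d$ and an oblivious attack such that
\[
\Pr\big[\ip{g}{\aggr(\tilde v_1,\dots,\tilde v_m)}\le0\big]>d^{-\beta}.
\]
\end{theorem}

The proof passes through linear systems with a few false equations.

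\begin{definition}
Let $K>k$. A list of equations $\ip{a_i}{\theta}=b_i$, $i\in[n]$, with integer coefficients is a \emph{$(k,K)$-system} if there are a vector $\theta^*$ and a set $B$ of at most $k$ indices such that
\begin{enumerate}
\item[(i)] $\ip{a_i}{\theta^*}=b_i$ for all $i\notin B$, and
\item[(ii)] for every $y\ne0$, at least $K$ indices $i\notin B$ have $\ip{a_i}{y}\ne0$.
\end{enumerate}
We call the indices outside $B$ \emph{clean}.
\end{definition}

Every $\theta\ne\theta^*$ violates at least $K$ equations, so $\theta^*$ is easy to recognize. It has polynomial bit length, being the unique solution of the clean equations. Algorithms are given the equations, $k$ and $K$, but not $\theta^*$ or $B$.

\subsection{FROM EQUATIONS TO GRADIENTS}

Given a wrong guess $\tau$, we simulate workers whose true gradient points from $\theta^*$ to $\tau$. The simulation does not know this direction.

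\begin{lemma}\label{lem:sim}
Given a $(k,K)$-system with $d_0$ unknowns, a rational $\tau\ne\theta^*$, and integers $d\ge d_0$ and $L\ge2$, one can sample a vector in $\Q^d$ in time polynomial in $d$, $L$ and the input length, with the following properties. Its law is $(1-\delta)P_0+\delta Q$ for some distributions $P_0,Q$ and some $\delta\le(L+2)k/K$. Moreover, $P_0$ is within total variation distance $4\cdot2^{-L}$ of a finitely supported benign distribution on $\Q^d$ with mean
\[
g=w/\|w\|^2,\qquad w=(\tau-\theta^*,0,\dots,0).
\]
\end{lemma}

\begin{proof}
Add $d-d_0$ unknowns, and for each of them add $K$ copies of the equation that sets it to zero. Extend $\tau$ and $\theta^*$ by zeros. The result is again a $(k,K)$-system. Let $n\ge K$ be its number of equations.

\emph{The sampler.} Compute the residuals $\rho_i=\ip{a_i}{\tau}-b_i$ and the set $J=\{i:\rho_i\ne0\}$. For clean $i$ we have $\rho_i=\ip{a_i}{w}$, so $J$ contains at least $K$ clean indices. Let the integer $A\ge1$ bound the absolute values of the entries of all $a_i$, and let the integer $\Lambda\ge1$ bound $\|a_j/\rho_j\|$ for all $j\in J$. Put
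\[
\zeta=(dA)^{-(d+1)},\qquad R=2^{L+1}\Lambda/\zeta,\qquad \ell=\lceil Ln/K\rceil,\qquad \nu=2^{-L}.
\]
Draw independently and uniformly $j\in J$, $i_1,\dots,i_\ell\in[n]$, and $\xi_1,\dots,\xi_\ell\in\{-R,\dots,R\}$. Output
\begin{equation}\label{eq:sample}
v=p+\sum_{t=1}^{\ell}\xi_t\,(a_{i_t}-\rho_{i_t}p),\qquad\text{where }p=a_j/\rho_j.
\end{equation}
All these numbers have polynomial bit length. The probability $\delta$ that some drawn index lies in $B$ is at most $k/K+\ell k/n\le(L+2)k/K$.

Let $P_0$ be the law of $v$ given that all drawn indices are clean. From now on we work under $P_0$, where the draws are still independent. We have $\ip{w}{p}=1$ and $\ip{w}{a_{i_t}-\rho_{i_t}p}=0$. Hence
\begin{equation}\label{eq:plane}
\ip{w}{v}=1=\ip{w}{g}.
\end{equation}

\emph{A quantitative form of (ii).} We claim that for every $y\ne0$, at least $K$ clean indices satisfy
\begin{equation}\label{eq:spread}
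|\ip{a_i}{y}|\ge\zeta\|y\|.
\end{equation}
By Cramer's rule, an invertible integer $d\times d$ matrix $M$ with entries bounded by $A$ satisfies $\|My\|_\infty\ge\zeta\|y\|$. So the clean rows that violate \eqref{eq:spread} do not span $\R^d$, and some $y'\ne0$ is orthogonal to all of them. Property (ii), applied to $y'$, gives at least $K$ other clean rows. This proves the claim.

\emph{Approximate symmetry.} We show that for every $y$,
\begin{equation}\label{eq:half}
P_0[\ip{y}{v-g}\ge0]\ge1/2-\nu.
\end{equation}
By \eqref{eq:plane}, the component of $y$ along $w$ plays no role. We may therefore take $y\perp w$ and $\|y\|=1$. Condition on $j$, and put $y_p=y-\ip{y}{p}w$. Then $\|y_p\|\ge1$, $|\ip{y}{p}|\le\Lambda$, and
\[
\ip{y}{v-g}=\ip{y}{p}+X,\qquad X=\sum_{t=1}^{\ell}\xi_t\ip{a_{i_t}}{y_p}.
\]
By \eqref{eq:spread}, some coefficient $\ip{a_{i_t}}{y_p}$ has absolute value at least $\zeta$, except with probability $(1-K/n)^\ell\le e^{-L}\le\nu$. For such a $t$, fix all the variables other than $\xi_t$. At most $2\Lambda/\zeta+1$ of the $2R+1$ values of $\xi_t$ give $|X|\le\Lambda$, and this is a fraction at most $\nu$. Thus $\Pr[|X|\le\Lambda]\le2\nu$. Since $X$ is symmetric, $\Pr[X>\Lambda]\ge1/2-\nu$, which gives \eqref{eq:half}.

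\emph{Exact symmetry and mean.} Let $\mu$ be the mean of $P_0$. Define
\[
P=(1-4\nu)P_0+3\nu\,\mathbf{1}_g+\nu\,\mathbf{1}_z,\qquad z=g+\frac{1-4\nu}{\nu}(g-\mu),
\]
where $\mathbf{1}_c$ is the point mass at $c$. The mean of $P$ is $g$. By \eqref{eq:plane}, $P$ is supported on $\{v:\ip{w}{v}=1\}=\Pi$. Every closed halfspace containing $g$ has probability at least $(1-4\nu)(1/2-\nu)+3\nu\ge1/2$. So $P$ is benign, and it is within distance $4\nu$ of $P_0$.
\end{proof}

\subsubsection{Toy Example}

Take the clean equations $\theta_1=0$, $\theta_1+\theta_2=0$, $\theta_1-\theta_2=0$, and the false equation $\theta_2=1$. For the guess $\tau=(1,0)$ we have $g=(1,0)$, and the residuals are $1,1,1,-1$. With $p=(1,0)$, the clean equations give the noise directions $(0,0)$, $(0,1)$ and $(0,-1)$ in \eqref{eq:sample}. All are orthogonal to $g$. The false equation gives $(1,1)$, and $p+\xi(1,1)$ has negative inner product with $g$ for $\xi\le-2$. A sample that uses the false equation plays the role of a Byzantine gradient.

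\subsection{FROM DESCENT DIRECTIONS TO SOLUTIONS}

We use the following form of the ellipsoid method.

\begin{fact}[Gr\"otschel, Lov\'asz and Schrijver, 1988, Theorem 6.4.1]\label{fact:gls}
Given a strong separation oracle for a nonempty rational polyhedron and a bound on its facet complexity, one can find a point of the polyhedron in oracle-polynomial time. The polyhedron need not be full-dimensional.
\end{fact}

\begin{lemma}\label{lem:solve}
Consider a $(k,K)$-system with $d_0$ unknowns. Suppose that a randomized polynomial-time procedure, on every rational $\tau\ne\theta^*$, returns a rational vector $u$ with
\[
\Pr[\ip{\tau-\theta^*}{u}\le0]\le\frac1{4(d_0+1)}.
\]
Then $\theta^*$ can be found with probability at least $1-2^{-t}$, in time polynomial in $t$ and the input length.
\end{lemma}

\begin{proof}
We implement a strong separation oracle for the polyhedron $\{\theta^*\}$. If the query $\tau$ violates at most $k$ equations, then it equals $\theta^*$.

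Otherwise, run the procedure $(r-1)(d_0+1)+1$ times independently. Call an output \emph{bad} if its inner product with $\tau-\theta^*$ is not positive. The expected number of bad outputs is at most $r/4$. By the Chernoff bound, there are fewer than $r$ of them, except with probability $(e/4)^r$. Apply Fact~\ref{fact:tv} to the outputs, with failure probability $2^{-r}$. One of the $r$ parts has no bad output. The common point $u$ lies in the convex hull of that part, so $\ip{u}{\tau}>\ip{u}{\theta^*}$, as required.

Now apply Fact~\ref{fact:gls}. The number of queries is polynomial in $r$ and the input length, and each answer is wrong with probability $e^{-\Omega(r)}$. A polynomially large $r$ makes the total error at most $2^{-t}$.
\end{proof}

\subsection{FROM GRAPHS TO EQUATIONS}

\begin{lemma}\label{lem:graph}
Fix $0<\gamma<1/10$, and put $k=s^2$ and $K=\lfloor N^{1-2\gamma}\rfloor-s^2$. A polynomial-time algorithm maps a graph to a list of linear systems such that the following hold with probability $1-o(1)$.
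\begin{enumerate}
\item[(a)] For both the null and the planted graph, each system has at most $N^{1+\gamma}$ equations and at most $N^{1+\gamma}$ unknowns.
\item[(b)] For the null graph, every vector violates more than $k$ equations of each system.
\item[(c)] For the planted graph, at least one system is a $(k,K)$-system.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=\lceil6/\gamma\rceil$ and $K_0=\lfloor N^{1-2\gamma}\rfloor$, and let $S=\emptyset$ for the null graph. Call a nonempty set of edges a \emph{core} if every vertex that it touches lies in more than $r$ of its edges.

\emph{Small cores lie inside $S$.} Suppose that a core with at most $K_0$ edges touches a set $T$ of $t\ge1$ vertices outside $S$. Then $t\le K_0$, and at least $rt/2$ edges meet $T$ and lie within $S\cup T$. For a fixed $T$ there are at most $t(s+t)\le2tN^{1-2\gamma}$ such pairs of vertices. Each is an edge independently with probability $N^{\gamma-1}$. By the Chernoff bound, the probability of $rt/2$ edges is at most
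\[
\big(4eN^{-\gamma}/r\big)^{rt/2}\le N^{-3t}.
\]
There are at most $N^t$ choices of $T$. Summing over $t$, we find that with probability $1-o(1)$ every core with at most $K_0$ edges lies inside $S$.

Also with probability $1-o(1)$, the graph has at most $N^{1+\gamma}$ edges, and the planted graph has more than $rs$ edges inside $S$. The latter holds because the expected number is at least $\binom s2s^{\gamma/2-1}$, while $r$ is a constant. We assume all these events.

\emph{The systems.} Number the edges $1,2,\dots$. For each edge number $j$, let $C_j$ be the space of vectors $x\in\R^j$ such that
\[
\sum_{i\le j:\ \text{edge }i\text{ contains }u}i^{\,h}\,x_i=0
\qquad\text{for every vertex }u\text{ and }h=0,\dots,r-1.
\]
Any $r$ distinct Vandermonde columns $(1,i,\dots,i^{r-1})$ are linearly independent. So the support of every nonzero $x\in C_j$ is a core.

Whenever the affine space $\{x\in C_j:x_j=1\}$ is nonempty, use Gaussian elimination to parametrize it by an injective rational affine map $\theta\mapsto x(\theta)$. The $j$th system consists of the equations $x_i(\theta)=0$ for $i<j$, with denominators cleared. This gives (a). In the null graph every $x(\theta)$ has more than $K_0$ nonzero entries. Since $K_0>k$ for large $N$, this gives (b).

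For (c), note that a vector supported on the edges inside $S$ is subject to only $rs$ constraints. There are more than $rs$ such edges, so some $C_j$ contains a nonzero vector $x^*$ supported on them. Take the least such $j$. By minimality $x^*_j\ne0$, and after scaling $x^*=x(\theta^*)$ for some $\theta^*$. Let $B$ be the set of edges $i<j$ inside $S$. Then $|B|\le k$, and $\theta^*$ satisfies every equation outside $B$.

Finally, let $y\ne0$. The vector $x(y)-x(0)$ is a nonzero element of $C_j$ whose last entry is zero, so it gives an element of $C_{j-1}$. By minimality of $j$, its support is not inside $S$. That support is a core, so it has more than $K_0$ edges. At least $K_0-k=K$ of them lie outside $B$, which is property (ii).
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm:main}}

Decreasing $\beta$ strengthens the claim, so assume $\beta\le1$. Suppose that for all large $d$ an efficient rule fails with probability at most $d^{-\beta}$, for every finitely supported benign distribution on $\Q^d$ and every oblivious attack. Choose $\gamma$ small enough for Conjecture~\ref{conj} and for
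\begin{equation}\label{eq:gamma}
(1+2\gamma)\,\alpha/\beta<1-5\gamma.
\end{equation}
Given a graph on $N$ vertices, take $k$ and $K$ from Lemma~\ref{lem:graph}, and put
\[
d=\lceil N^{(1+2\gamma)/\beta}\rceil,\qquad L=\lceil N^\gamma\rceil.
\]

Consider a $(k,K)$-system with $d_0\le N^{1+\gamma}\le d$ unknowns, and a guess $\tau\ne\theta^*$. Draw $m$ independent vectors by Lemma~\ref{lem:sim} and apply the rule to them. Let $u$ consist of the first $d_0$ coordinates of its output. Then $\ip{\tau-\theta^*}{u}$ has the same sign as $\ip{g}{\aggr}$. By \eqref{eq:gamma}, for large $N$,
\[
\delta\le(L+2)k/K=O(N^{-1+5\gamma})\le d^{-\alpha}/4.
\]

Compare these vectors with the following execution. The correct gradients are drawn from the benign distribution of Lemma~\ref{lem:sim}. The attacker marks each worker independently with probability $\delta$. If at most $q$ workers are marked, it replaces their gradients by independent draws from $Q$. Otherwise it does nothing. This is an oblivious attack. Since $m\delta\le q/4$, the total variation distance between the two lists of vectors is at most
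\begin{equation}\label{eq:tv}
4m\,2^{-L}+(e/4)^q=N^{-\omega(1)},
\end{equation}
where we used $q\ge d^{1-\alpha}$. Therefore, for large $N$,
\[
\Pr[\ip{\tau-\theta^*}{u}\le0]\le N^{-1-2\gamma}+N^{-\omega(1)}\le\frac1{4(d_0+1)}.
\]
By Lemma~\ref{lem:solve}, we can find $\theta^*$ with probability $1-o(1)$ in time polynomial in $N$. A system with no unknowns is checked directly.

Run this solver, with its polynomial time limit, on every system produced by Lemma~\ref{lem:graph}. Answer ``planted'' if some run returns a vector that violates at most $k$ equations, and ``null'' otherwise. By parts (b) and (c) of that lemma, the answer is correct with probability $1-o(1)$. This contradicts Conjecture~\ref{conj}.\qed

\begin{remark}
The simulation also applies to servers that use momentum or any other memory of past iterations. At every $\tau\ne\theta^*$, Lemma~\ref{lem:sim} produces attacked gradients of the quasi-convex function $F(\tau)=\log\|\tau-\theta^*\|$. Under the conjecture, no efficient server can therefore locate $\theta^*$ with high probability. One successful call to \texttt{MinSafe} locates it, since $\theta^*=\tau-g/\|g\|^2$.
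\end{remark}

\section{CASE STUDY}

We now apply the attack to deterministic rules, to the expected inner product, and to three classical approximation problems. Conjecture~\ref{conj} is assumed throughout.

\subsection{DETERMINISTIC RULES}

Median, Krum and many other rules are deterministic. Against such rules, omniscience turns an occasional failure into an almost certain one.

\begin{corollary}\label{cor:det}
Let $0<\alpha<1$, $m\ge d^3$ and $q\ge md^{-\alpha}$. For every deterministic efficient rule and infinitely many $d$, there are a benign distribution and an omniscient attack such that $\ip{g}{\aggr}\le0$ with probability at least $1-e^{-d}$.
\end{corollary}

\begin{proof}
Put $q'=\lfloor q/2\rfloor$. Apply Theorem~\ref{thm:main} with budget $q'$, an exponent in $(\alpha,1)$, and $\beta=1$. For the resulting distribution, let $\mathcal A$ be the set of lists of correct gradients on which some change of at most $q'$ entries makes the rule fail. Then $\Pr[\mathcal A]>1/d$.

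Let $D$ be the Hamming distance from $(v_1,\dots,v_m)$ to $\mathcal A$. Applying McDiarmid's inequality to both tails of $D$ gives $\Pr[\mathcal A]\Pr[D\ge q']\le e^{-q'^2/m}$. Since $q'^2/m\ge d^{3-2\alpha}/9$, we have $\Pr[D\ge q']\le e^{-d}$ for large $d$. The attacker uses $q'$ workers to move the list into $\mathcal A$, and $q'$ more to make the rule fail.
\end{proof}

\subsection{EXPECTED INNER PRODUCT}

Xie et al. (2019) define tolerance through the sign of $\E X$, where $X=\ip{g}{\aggr}$. By Theorem~\ref{thm:defense}, \texttt{MinSafe} has the constant margin $\E X\ge\frac12(\E X^2)^{1/2}>0$. Efficient rules cannot have even a polynomially small margin.

\begin{corollary}\label{cor:exp}
Let $0<\alpha<1$, $c>0$ and $q\ge md^{-\alpha}$. No efficient rule satisfies
\[
\E X\ge d^{-c}(\E X^2)^{1/2}>0
\]
for all large $d$, all finitely supported benign distributions on $\Q^d$, and all oblivious attacks.
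\end{corollary}

\begin{proof}
Follow the proof of Theorem~\ref{thm:main} with $\beta=1$, but average the outputs of $\lceil d^{2c+1}\rceil$ independent runs. In the attacked execution, Chebyshev's inequality shows that the average fails with probability at most $1/d$. The distance \eqref{eq:tv} grows by a polynomial factor and remains $N^{-\omega(1)}$. The rest of the proof is unchanged.
\end{proof}

\subsection{TUKEY MEDIAN, HALFSPACES AND LINEAR EQUATIONS}

\begin{corollary}\label{cor:apx}
Fix $\eta,\epsilon\in(0,1/2)$. No randomized polynomial-time algorithm performs any of the following tasks.
\begin{enumerate}
\item[(a)] Given $m$ vectors in $\Q^d$ for which some point has depth at least $(1/2-\epsilon)m$, find a point of depth at least $md^{-1+\eta}$, with probability at least $1-1/d$.
\item[(b)] Given labelled vectors in $\Q^d$ such that some halfspace through the origin strictly classifies all but a $d^{-1+\eta}$ fraction correctly, find one that strictly classifies a $1/2+\epsilon$ fraction correctly, with probability at least $1/2$.
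\item[(c)] Given $n$ rational linear equations, find a vector that violates at most $n^{1-\eta}$ times the least possible number of them, with probability at least $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), take $m=d^2$, $\alpha=1-\eta/2$ and $q=\lceil md^{-\alpha}\rceil$. For large $d$ we have $q<md^{-1+\eta}$. By Fact~\ref{fact:vc} with $\epsilon/2$, the depth of $g$ among the received vectors exceeds $(1/2-\epsilon)m$, except with probability $e^{-d}$.

(a) Use the algorithm as a rule. A point of depth greater than $q$ is safe, so it lies in $\Pi$. The rule therefore fails with probability at most $1/d+e^{-d}$. This contradicts Theorem~\ref{thm:main} for $\alpha<\beta<1$.

(b) Label every received vector positive. The halfspace with normal $g$ is wrong on at most $q$ of them. Run the algorithm $d$ times and output the best normal $y$. Except with probability $2^{-d}$, at least $(1/2+\epsilon)m$ received vectors have $\ip{y}{\tilde v_i}>0$. If $\ip{y}{g}\le0$, the closed halfspace $\{v:\ip{y}{v}\le0\}$ would contain $g$, and hence more than $(1/2-\epsilon)m$ received vectors. This is impossible. The rule thus fails with probability at most $2^{-d}+e^{-d}$, contradicting Theorem~\ref{thm:main}.

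(c) Choose $\gamma$ so small that $kN^{(1+\gamma)(1-\eta)}<K$ for large $N$. On the $(k,K)$-system of Lemma~\ref{lem:graph}, a successful run returns a vector that violates fewer than $K$ equations. This vector is $\theta^*$. Running the algorithm $N$ times on each system distinguishes the two graphs as before.
\end{proof}

\subsection{DISCUSSION}

The exponents in Corollary~\ref{cor:apx} cannot be improved. Fact~\ref{fact:tv} always provides a point of depth at least $m/(d+1)$. The other two problems have approximation ratios linear in the dimension, as recalled in Section~2.

The results have three limits. First, Lemmas~\ref{lem:sim}--\ref{lem:graph} are unconditional, but the lower bounds rest on an average-case conjecture. We do not prove NP-hardness. Second, in the hard distributions the noise orthogonal to $g$ is exponentially larger than $g$, although all numbers have polynomial bit length. The results therefore concern guarantees that do not depend on the size of that noise, and they leave intact the guarantees of norm-based defenses for large gradients. Third, the hard distributions are halfspace-symmetric and need not be centrally symmetric. The threshold for centrally symmetric noise remains open.

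\section{CONCLUSION}

Inner product manipulation has a computational cause as well as a statistical one. When the honest workers are unanimous and halfspace-symmetric, the true gradient can be recovered exactly against a constant fraction of Byzantine workers. Under the Dense versus Random conjecture, an efficient server cannot reliably find even a descent direction once that fraction is polynomially larger than $1/d$. An efficient defense with a dimension-free tolerance must therefore assume more about the size or the shape of the gradient noise.

\section*{REFERENCES}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoretical Computer Science}, 1998.
\item B.~Applebaum, B.~Barak and A.~Wigderson. Public-key cryptography from different assumptions. \emph{STOC}, 2010.
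\item S.~Arora, L.~Babai, J.~Stern and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{JCSS}, 1997.
\item P.~Berman and M.~Karpinski. Approximating minimum unsatisfiability of linear equations. \emph{SODA}, 2002.
\item A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.
\item P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui and J.~Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. \emph{NeurIPS}, 2017.
\item E.~Chlamt\'a\v{c}, M.~Dinitz and Y.~Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. \emph{SODA}, 2017.
\item K.~Clarkson, D.~Eppstein, G.~Miller, C.~Sturtivant and S.-H. Teng. Approximating center points with iterative Radon points. \emph{IJCGA}, 1996.
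\item A.~Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\item A.~Dhawan, C.~Mao and A.~Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv preprint, 2023.
\item I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\item D.~Donoho and M.~Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Annals of Statistics}, 1992.
\item K.~Dutta and K.~Pisula. Near-optimal centerpoints in polynomial time in the ambient dimension. arXiv:2611.24780, 2026.
\item V.~Feldman, P.~Gopalan, S.~Khot and A.~Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM Journal on Computing}, 2009.
\item M.~Fischler and R.~Bolles. Random sample consensus. \emph{Communications of the ACM}, 1981.
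\item M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\item M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.
\item S.~Hopkins and J.~Li. How hard is robust mean estimation? \emph{COLT}, 2019.
\item S.~P. Karimireddy, L.~He and M.~Jaggi. Learning from history for Byzantine robust optimization. \emph{ICML}, 2021.
\item M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 1993.
\item H.~Mendes and M.~Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. \emph{STOC}, 2013.
\item R.~M. Tanner. A recursive approach to low complexity codes. \emph{IEEE Transactions on Information Theory}, 1981.
\item N.~Vaidya and V.~Garg. Byzantine vector consensus in complete graphs. \emph{PODC}, 2013.
\item C.~Xie, S.~Koyejo and I.~Gupta. Fall of empires: breaking Byzantine-tolerant SGD by inner product manipulation. \emph{UAI}, 2019.
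\item D.~Yin, Y.~Chen, K.~Ramchandran and P.~Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. \emph{ICML}, 2018.
\item Y.~Zuo and R.~Serfling. General notions of statistical depth function. \emph{Annals of Statistics}, 2000.
\item Exact Tverberg partitions and colorful Carath\'eodory in polynomial time. arXiv:2612.17339, 2026.
\item Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446, 2026.
\end{list}

\end{document}
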